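# Dimension dependence of distributed total least squares: one inverse power iteration can beat exact eigenvectors

Claude

*Autonomous unpublished manuscript*

***Abstract*—The distributed total least squares (D-TLS) algorithm computes an exact local eigenvector in every iteration. Its low-complexity version, IPI-D-TLS, uses a single inverse power iteration (IPI) instead, and is expected to pay for this with more iterations. We ask how the number of iterations depends on the dimension $N$, for a fixed network and a fixed accuracy. For D-TLS, we give a lower bound for all step size rules and an upper bound for a suitable fixed step size, both in terms of a count of small local eigenvalues. For Gaussian data with a common signal-to-noise ratio (SNR), a regressor of fixed norm and a non-vanishing network-wide eigenvalue gap, these bounds yield a sharp SNR threshold. Above it, $O(1)$ iterations suffice. Below it, a small fixed error takes $\Theta(N)$ iterations. We then prove that IPI-D-TLS reaches error $\epsilon$ in $O(\epsilon^{-1}\log^4(1/\epsilon))$ iterations, independently of $N$. This requires a diagonal loading and a step size tuned to $\epsilon$, a common initial vector, and lower bounds on the relative network-wide gap and on the initial overlap with the solution. Below the threshold, the inexact algorithm therefore needs fewer data exchanges than the exact one, by a factor of order $N$.**

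***Index Terms*—Distributed estimation, total least squares, dual decomposition, inverse power iteration, iteration complexity**

## I. Introduction

Total least squares (TLS) solves an overdetermined system $Uw\approx d$ in which both $U$ and $d$ are noisy. Its solution is read from the eigenvector for the smallest eigenvalue of the $N\times N$ matrix $R=[U\,|\,d]^T[U\,|\,d]$. If the equations are spread over the nodes of a sensor network, then $R=\sum_kR_k$, and node $k$ knows only $R_k$.

Bertrand and Moonen proposed two algorithms for this setting. In D-TLS [1], each node broadcasts the eigenvector for the smallest eigenvalue of a local matrix, and corrects this matrix with the vectors it receives. In IPI-D-TLS [2], the eigenvalue decomposition (EVD) is replaced by one inverse power iteration, which lowers the cost per iteration from $O(N^3)$ to $O(N^2)$. The two algorithms are presented in [2] as the ends of a tradeoff, in which less local computation means more data exchange.

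The motivation for IPI-D-TLS is that $N$ may be large. However, the convergence theorems in [1], [2] are asymptotic, and [2] examines the effect of $N$ on convergence only by simulation. We therefore ask: *how many iterations do the two algorithms need as $N$ grows?* An algorithm that needs on the order of $N$ iterations communicates as much as one that transmits the matrices $R_k$ themselves.

Our answer has three parts.

1. Let $r(\lambda)$ count the indices $j$ for which the $j$-th smallest eigenvalues of the $R_k$ sum to less than $\lambda$, and let $\lambda^*$ be the smallest eigenvalue of $R$, assumed simple. With any step sizes, D-TLS needs at least $r(\lambda)$ iterations, for a level $\lambda$ slightly below $\lambda^*$. With a suitable fixed step size, it needs at most a multiple of $r(\lambda)$, for a level slightly above $\lambda^*$ (Theorem III.1).
2. IPI-D-TLS is not subject to this lower bound. Assume a common initial vector, and lower bounds on its overlap with the solution and on the relative eigenvalue gap of $R$. With a diagonal loading and a step size tuned to the target accuracy, the number of iterations is then bounded independently of $N$ (Theorem IV.1).
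3. For Gaussian data with a common SNR, a regressor of fixed norm and a non-vanishing gap, D-TLS passes from $O(1)$ to $\Theta(N)$ iterations at an explicit SNR. IPI-D-TLS needs $O(1)$ iterations on both sides (Theorem VI.1). The tradeoff can thus be reversed by an unbounded factor.

We know of no earlier result on how the iteration count of either algorithm scales with $N$. Counting the rank of the iterates is a known source of lower bounds for Frank–Wolfe methods [3]; here it is applied to the dual variable. Our upper bound for D-TLS combines the standard distance estimate for subgradient methods [4] with the quadratic growth that a strictly complementary dual solution provides (see, e.g., [5]). Its new ingredient is a dual solution whose squared norm is controlled by $r(\lambda)$ rather than by $N$.

Other decentralized eigenvector algorithms, based on gradient tracking or repeated gossip, are known to converge geometrically [6]–[8]. Our bound for IPI-D-TLS does not compete with theirs in its dependence on $\epsilon$. Their analyses do not apply here, because those algorithms contract the disagreement between the nodes by averaging. IPI-D-TLS has no averaging step, and its disagreement oscillates with a damping that may be negative in many directions. Controlling this oscillation uniformly in $N$ is our main technical task.

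Section II recalls the algorithms, and Section III treats D-TLS. The result on IPI-D-TLS is stated in Section IV and proved in Section V. Section VI applies both results to Gaussian data, and Section VII concludes.

## II. The D-TLS and IPI-D-TLS algorithms

The network is a connected undirected graph with $K\ge2$ nodes, $E$ links, maximum degree $d_{\max}$ and Laplacian $L$. We number eigenvalues in *increasing* order, so that $0<\lambda_2(L)\le\lambda_K(L)\le2d_{\max}$. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm.

Node $k$ holds a positive semidefinite $N\times N$ matrix $R_k$, and $R=\sum_kR_k$. We assume throughout that $\lambda^*=\lambda_1(R)$ is simple, with unit eigenvector $x^*$ and gap $\Gamma=\lambda_2(R)-\lambda^*>0$. The TLS solution $w^*$ consists of the first $N-1$ entries of $-x^*/(e_N^Tx^*)$, where $e_N$ is the last coordinate vector.

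A *stack* $Z=(Z_1,\dots,Z_K)$ contains one scalar, vector or matrix per node. We write $(LZ)_k=\sum_qL_{kq}Z_q$ and $\langle Z,Z'\rangle=\sum_k\operatorname{tr}(Z_k^TZ'_k)$. A stack is *balanced* if $\sum_kZ_k=0$. In that case $\langle Z,Z'\rangle=\langle L^+Z,LZ'\rangle$, where $L^+$ is the pseudoinverse.

A superscript $i$ denotes the iteration. In both algorithms, node $k$ broadcasts a unit vector $x_k^i$, and the multipliers are updated as

$$\Theta^{i+1}=\Theta^i+\mu_iLX^i,\qquad X_k^i=x_k^ix_k^{iT},\qquad\Theta^0=0,\tag{1}$$

with step sizes $\mu_i\ge0$. The stack $\Theta^i$ is balanced, so the local matrices $A_k^i=R_k+\Theta_k^i$ always sum to $R$.

- In **D-TLS**, $x_k^i$ is any unit eigenvector for $\lambda_1(A_k^i)$.
- In **IPI-D-TLS**, with common initial vector $x_k^0=x^0$ and diagonal loading $\nu$,

$$x_k^i=\frac{(\nu I+A_k^i)^{-1}x_k^{i-1}}{\|(\nu I+A_k^i)^{-1}x_k^{i-1}\|},\qquad i\ge1.\tag{2}$$

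In the second case $\Theta^1=0$, so this is the algorithm of [2, Table II] applied to the matrices $R_k+\nu I$. Such a loading is suggested in [2, Sec. IV-C] to keep the local matrices positive definite. It changes neither $x^*$ nor the iterates of D-TLS.

We measure the error and the number of iterations by

$$\mathrm{err}_i^2=\sum_k\sin^2\angle(x_k^i,x^*),\qquad i_\epsilon=\inf\{i\ge0:\mathrm{err}_i\le\epsilon\}.$$

The sine at node $k$ never exceeds the regressor error $\|w_k^i-w^*\|$. When $\|w^*\|$ is bounded and the sine is small, the two are comparable.

## III. Number of iterations of the D-TLS algorithm

For a level $\lambda$, define

$$r(\lambda)=\#\Big\{j\in\{1,\dots,N\}:\ \sum_k\lambda_j(R_k)<\lambda\Big\}.$$

**Theorem III.1.** *Let $0<\epsilon<1$. For all nonnegative step sizes, including those that depend on the data, the D-TLS algorithm satisfies*

$$i_\epsilon\ \ge\ r\Big(\lambda^*-\frac{\epsilon^2\|R\|}{1-\epsilon^2}\Big).\tag{3}$$

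*If $0<\delta\le\Gamma$ and the step size is fixed to $\mu=\delta/(4Kd_{\max})$, then*

$$i_\epsilon\ \le\ \frac{36K^2d_{\max}}{\lambda_2(L)}\cdot\frac{\|R\|^2}{\delta^2\epsilon^2}\cdot r(\lambda^*+\delta).\tag{4}$$

The dimension enters these bounds only through $r(\cdot)$. The proof uses two lemmas. The first makes no assumption on how the transmitted vectors are chosen.

**Lemma III.2.** *Let $\Theta^i$ be generated by (1) from arbitrary unit vectors, and let $\Lambda_i=\sum_k\lambda_1(A_k^i)$. Then*

$$\Lambda_i\le\sum_k\lambda_{i+1}(R_k)\qquad(i<N),\tag{5}$$

$$\Lambda_i\le\sum_k\lambda_p(R_k)+\frac{2E}{p}\sum_{j<i}\mu_j\qquad(1\le p\le N).\tag{6}$$

*If unit eigenvectors $b_k$ for $\lambda_1(A_k^i)$ satisfy $\sum_k\sin^2\angle(b_k,x^*)\le\epsilon^2<1$, then*

$$\Lambda_i\ge\lambda^*-\frac{\epsilon^2\|R\|}{1-\epsilon^2}.\tag{7}$$

*Proof:* The neighbors contribute negative semidefinite terms to (1). Hence $A_k^i\preceq R_k+Y_k$, where $Y_k=L_{kk}\sum_{j<i}\mu_jX_k^j$ is positive semidefinite of rank at most $i$. The span of the first $i+1$ eigenvectors of $R_k$ contains a unit vector in the kernel of $Y_k$, which gives (5).

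Averaging the Rayleigh quotient of $R_k+Y_k$ over the first $p$ eigenvectors of $R_k$ gives $\lambda_1(A_k^i)\le\lambda_p(R_k)+\operatorname{tr}(Y_k)/p$. Since $\sum_kL_{kk}=2E$, this gives (6).

For (7), let $H_k=A_k^i-\lambda_1(A_k^i)I\succeq0$ and $G=\lambda^*-\Lambda_i$. These matrices sum to $R-\Lambda_iI$, so $\|H_k\|\le\|R\|+G$. Since $H_kb_k=0$,

$$0\le G=\sum_kx^{*T}H_kx^*\le(\|R\|+G)\,\epsilon^2,$$

which is (7). ∎

The second lemma is proved in Appendix A.

**Lemma III.3.** *Let $0<\delta\le\Gamma$. There is a balanced stack $\Theta^*$ of symmetric matrices with $\sum_k\|\Theta_k^*\|_F^2\le9\|R\|^2\,r(\lambda^*+\delta)$ such that, for every node $k$ and every unit vector $x$,*

$$x^T(R_k+\Theta_k^*)x-x^{*T}(R_k+\Theta_k^*)x^*\ \ge\ \frac\delta K\sin^2\angle(x,x^*).\tag{8}$$

*Proof of Theorem III.1:* Bound (3) is trivial if $i_\epsilon\ge N$. Otherwise, it follows from (5) and (7) with $i=i_\epsilon$ and $b_k=x_k^i$.

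For (4), let $W_i=\langle\Theta^i-\Theta^*,L^+(\Theta^i-\Theta^*)\rangle$, and let $X^*$ be the stack with all entries equal to $x^*x^{*T}$. Since $\Theta^i-\Theta^*$ is balanced,

$$W_{i+1}=W_i+2\mu\langle\Theta^i-\Theta^*,X^i-X^*\rangle+\mu^2\langle X^i-X^*,L(X^i-X^*)\rangle.$$

The choice of $x_k^i$ gives $\langle A^i,X^i-X^*\rangle\le0$. By (8), the first inner product above is then at most $-(\delta/K)\,\mathrm{err}_i^2$. The second is at most $4d_{\max}\mathrm{err}_i^2$, because $\|X_k^i-X_k^*\|_F^2=2\sin^2\angle(x_k^i,x^*)$. Hence $W_{i+1}\le W_i-(\mu\delta/K)\,\mathrm{err}_i^2$.

Summing over $i<i_\epsilon$ yields $i_\epsilon\epsilon^2\le KW_0/(\mu\delta)$. Lemma III.3 gives $W_0\le9\|R\|^2r(\lambda^*+\delta)/\lambda_2(L)$, and (4) follows. ∎

**Remark I:** The design of an optimal step size strategy is left open in [2, Sec. VI]. By (3), no such strategy removes the dependence on $r(\cdot)$. Neither does momentum or a proximal bundle method on the same dual problem. Indeed, suppose that $\Theta^i$ is balanced and that each $\Theta_k^i$ is a linear combination of the earlier matrices $X_q^j$ of all nodes. Then $\Theta_k^i$ has rank at most $Ki$, and the same proof gives (3) for the local eigenvectors, with the right-hand side divided by $K$.

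## IV. Dimension-free accuracy of the IPI-D-TLS algorithm

Fix $\gamma,\zeta\in(0,1]$. We study IPI-D-TLS under three assumptions.

**Assumption A:** $\|R\|\le1$ and $\Gamma\ge\gamma$.

**Assumption B:** The common initial unit vector satisfies $|x^{*T}x^0|\ge\zeta$.

**Assumption C:** The step size is fixed to $\mu=\nu/(2d_{\max})$.

**Theorem IV.1.** *There are constants $C_0,c_0>0$, depending only on the network, $\gamma$ and $\zeta$, with the following property. Let Assumptions A to C hold, let $t\ge1$, and let $\nu\ge C_0t^7$. Then, for $1\le i\le t\nu$, the matrices $\nu I+A_k^i$ of the IPI-D-TLS algorithm are positive definite, and*

$$\mathrm{err}_i\le C_0\Big(e^{-c_0i/\nu}+\frac{t^3}{\nu}\Big).\tag{9}$$

*In particular, for $0<\epsilon\le1/2$ there is a loading $\nu$, depending only on $\epsilon$, the network, $\gamma$ and $\zeta$, for which*

$$i_\epsilon=O\big(\epsilon^{-1}\log^4(1/\epsilon)\big)\tag{10}$$

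*uniformly in the dimension $N$ and in the data.*

Before turning to the proof, we comment on the assumptions.

### A. Assumptions A and B

The condition $\|R\|\le1$ only fixes the scale, and the gap condition concerns the network-wide matrix. The local matrices may be singular, or have repeated smallest eigenvalues.

A natural initial vector is $x^0=e_N$, which corresponds to the estimate $w=0$. Its overlap with $x^*$ is $(1+\|w^*\|^2)^{-1/2}$. Assumption B then asks for a TLS solution of bounded norm.

### B. Assumption C

The analysis in [2] takes vanishing step sizes, so that $x_k^i$ tracks the eigenvector for $\lambda_1(A_k^i)$. Lemma III.2 shows that these eigenvectors are subject to (3), whichever algorithm produces the vectors in (1). To beat (3), an algorithm must therefore become accurate while it is *not* tracking them.

Assumption C, with a large loading, allows this. The strong coupling keeps the nodes close together, and their mean follows the inverse iteration of the centralized problem. The resulting guarantee holds over a finite horizon, and the loading is chosen for the target accuracy.

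## V. Proof of Theorem IV.1

We first show that the mean of the vectors $x_k^i$ converges as long as their disagreement is small. We then bound the disagreement by an energy argument.

### A. Preliminaries

Put $\eta=1/\nu$ and $\mathcal L=L/(2d_{\max})$. Equations (1) and (2) become

$$\Theta^{i+1}=\Theta^i+\eta^{-1}\mathcal LX^i,\qquad(I+\eta A_k^i)x_k^i=(1+\eta\rho_k^i)x_k^{i-1},\tag{11}$$

where $1+\eta\rho_k^i=\|(I+\eta A_k^i)x_k^i\|$. We write $\nabla x^i=x^i-x^{i-1}$, and likewise for other sequences. By (11),

$$|\rho_k^i|\le\|A_k^i\|,\qquad\|\nabla x_k^i\|\le2\eta\|A_k^i\|.\tag{12}$$

Define the mean, the scaled disagreement and the size of the state by

$$m^i=\frac1K\sum_kx_k^i,\qquad z_k^i=\frac{x_k^i-m^i}{\eta},\qquad\beta_i=1+\max_k\big(\|z_k^i\|+\|z_k^{i-1}\|+\|\Theta_k^i\|_F\big).$$

Let $B=B_0t^{3/2}$, where $B_0$ is a large constant that is fixed at the end. We assume $\nu\ge B_0^4t^7$, that is,

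$$\eta tB^4\le1.\tag{13}$$

We will prove by induction that $\beta_n\le B$ for $1\le n\le t\nu$. So fix such an $n$, and **assume that $\beta_i\le B$ for $1\le i<n$**.

In this section, constants in $O(\cdot)$ depend only on the network, $\gamma$ and $\zeta$. They do not depend on $N,t,\nu,n$, nor on $B_0$ once it is large enough. Matrix error terms are measured in the Frobenius norm unless stated otherwise. Note that $\eta B^2\le B_0^{-2}$ is small, and that by (13) a sum of $n$ terms of size $O(\eta^2B^4)$ is $O(1)$.

Since $z^0=0$ and $\Theta^1=0$, (12) gives $\beta_1=O(1)$. For $1\le i<n$, we have $X_k^i-X_q^i=O(\eta\beta_i)$, so $\Theta^{i+1}=O(\beta_i)$ by (11). Hence $I+\eta A_k^{i+1}\succ0$, and (12) gives $\beta_{i+1}=O(\beta_i)$. The iterates are therefore defined up to index $n$, and $\beta_i=O(B)$ for all $i\le n$.

Let $y^i=m^i/\|m^i\|$ and $\Pi^i=I-y^iy^{iT}$. Expanding $\|m^i+\eta z_k^i\|^2=1$ and using $\sum_kz_k^i=0$, we find

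$$\|m^i\|=1-O(\eta^2B^2),\quad y^{iT}z_k^i=O(\eta B^2),\quad x_k^i=y^i+O(\eta B),\quad\Pi^ix_k^i=\eta\Pi^iz_k^i.\tag{14}$$

### B. The mean and the multipliers

Put $c_0=\gamma/(2K)$ and $\omega_i=\eta e^{-c_0\eta i}$, so that $\sum_{i\ge1}\omega_i\le1/c_0$. The first lemma is the usual argument for a perturbed power method (cf. [9]).

**Lemma V.1.** *For $1\le i\le n$,*

$$\sin\angle(y^i,x^*)=O(e^{-c_0\eta i}+\eta B^2),\qquad\|\nabla m^i\|+\|\nabla y^i\|=O(\omega_i+\eta^2B^2).\tag{15}$$

*Proof:* Average the second equation in (11) over the nodes. Since $\Theta^i$, $z^i$ and $z^{i-1}$ are balanced,

$$(I+\eta R/K)\,m^i=(1+\eta\bar\rho^i)\,m^{i-1}+O(\eta^2B^2),\tag{16}$$

where $\bar\rho^i$ is the mean of the $\rho_k^i$.

Let $\theta_i$ be the tangent of the angle between $m^i$ and the line through $x^*$, so that $\theta_0\le1/\zeta$. The matrix $(I+\eta R/K)^{-1}$ multiplies such tangents by at most $1-c_0\eta$. As long as $\theta_{i-1}\le2/\zeta$, (16) therefore gives $\theta_i\le(1-c_0\eta)\theta_{i-1}+O(\eta^2B^2)$. By induction,

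$$\theta_i\le e^{-c_0\eta i}/\zeta+O(\eta B^2)\le2/\zeta.$$

Next, $(R-\lambda^*I)m^i=O(\theta_i)$. By (16), $m^i$ is a positive multiple of $m^{i-1}$ up to an error $O(\eta\theta_i+\eta^2B^2)$. This bounds $\nabla y^i$, and (14) then bounds $\nabla m^i$. ∎

We split the multipliers along $y^i$, by defining

$$F_k^i=\Pi^i\Theta_k^i\Pi^i,\qquad\alpha_k^i=y^{iT}\Theta_k^iy^i.$$

Both stacks are balanced. We also put $Z_k^i=z_k^iz_k^{iT}$, and write $\operatorname{tr}Z^i$ for the stack of the numbers $\|z_k^i\|^2$.

**Lemma V.2.** *For $1\le i<n$,*

$$\nabla F^{i+1}=\eta\mathcal LZ^i+O(\omega_i\beta_i+\eta^2B^3),\qquad\nabla\alpha^{i+1}=-\eta\mathcal L\operatorname{tr}Z^i+O(\omega_i\beta_i+\eta^2B^3).\tag{17}$$

*For $1\le i\le n$,*

$$\rho_k^i=y^{iT}R_ky^i+\alpha_k^i+O(\eta B^2),\qquad\Pi^i\Theta_k^iy^i=O(1+\|\nabla z_k^i\|).\tag{18}$$

*In particular, $\nabla F^{i+1}$ and $\nabla\rho^{i+1}$ are $O(\eta B^2)$ for $1\le i<n$.*

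*Proof:* By (15) and $\Theta^{i+1}=O(\beta_i)$, replacing $y^{i+1}$ by $y^i$ in the definitions of $F^{i+1}$ and $\alpha^{i+1}$ causes an error $O(\omega_i\beta_i+\eta^2B^3)$. By (14),

$$\Pi^iX_k^i\Pi^i=\eta^2Z_k^i+O(\eta^3B^3),\qquad y^{iT}X_k^iy^i=1-\eta^2\|z_k^i\|^2+O(\eta^3B^3).$$

Inserting these in the first equation of (11) gives (17).

The second equation of (11) reads

$$A_k^ix_k^i-\rho_k^ix_k^{i-1}=-\nabla x_k^i/\eta=-\nabla m^i/\eta-\nabla z_k^i.$$

Multiply it by $x_k^{iT}$, and use $x_k^{iT}\nabla x_k^i=\|\nabla x_k^i\|^2/2=O(\eta^2B^2)$. With (14), this gives the first part of (18). Moreover, the left-hand side equals $(A_k^i-\rho_k^iI)y^i+O(\eta B^2)$. Applying $\Pi^i$ and using $\nabla m^i=O(\eta)$ gives the second part. The last statement follows from (15), (17) and (18). ∎

### C. Energy of the disagreement

Let $M_k^i=R_k+F_k^i$. In Appendix B, we show that the disagreement satisfies a wave equation on the network. For $1\le i<n$,

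$$z^{i+1}-2z^i+z^{i-1}+\mathcal Lz^i=f^i,\tag{19}$$

$$f_k^i=-\eta\big(M_k^i\nabla z_k^{i+1}-\rho_k^i\nabla z_k^i\big)+g^i+s_k^iy^i+O(\omega_i\beta_i+\eta^2B^3).\tag{20}$$

Here the vector $g^i$ does not depend on $k$, and the $s_k^i$ are scalars of size $O(\eta B^2)$.

The damping at node $k$ is thus $M_k^i-\rho_k^iI$, which may be indefinite. By (17) and (18), however, a node that oscillates more than its neighbors gains damping. This resembles the feedback in a Nosé–Hoover thermostat [10]. As in that setting, we add the squares of the feedback variables to the energy.

Let $\psi_1,\dots,\psi_{K-1}$ be real orthonormal eigenvectors for the nonzero eigenvalues of $\mathcal L$. These eigenvalues lie in $(0,1]$, so they can be written as $2-2\cos\varphi_a$ with $0<\varphi_a\le\pi/3$. With $\mathrm j=\sqrt{-1}$, define

$$u_a^i=\sum_k\psi_a(k)z_k^i,\qquad v_a^i=\frac{u_a^{i-1}-\cos\varphi_a\,u_a^i}{\sin\varphi_a},\qquad\xi_a^i=u_a^i+\mathrm jv_a^i.$$

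Let $\hat f_a^i=\sum_k\psi_a(k)f_k^i$. The term $g^i$ cancels in this sum, so $\hat f_a^i=O(\eta B^2)$. Equation (19) becomes

$$\xi_a^{i+1}=e^{\mathrm j\varphi_a}\big(\xi_a^i-\mathrm j\hat f_a^i/\sin\varphi_a\big)=e^{\mathrm j\varphi_a}\xi_a^i+O(\eta B^2).\tag{21}$$

We define the energy as

$$\mathcal H_i=V_i+\langle F^i,\mathcal L^+F^i\rangle+\langle\alpha^i,\mathcal L^+\alpha^i\rangle,\qquad V_i=\sum_a\|\xi_a^i\|^2.$$

It controls $z^i$, $z^{i-1}$, $F^i$ and $\alpha^i$. Since $\|\Theta_k^i\|_F^2=\|F_k^i\|_F^2+(\alpha_k^i)^2+2\|\Pi^i\Theta_k^iy^i\|^2$, (18) gives

$$\beta_i^2=O(1+\mathcal H_i).\tag{22}$$

Finally, let

$$D_k=R_k-(x^{*T}R_kx^*)I-\frac1K(R-\lambda^*I),\qquad S=\eta\sum_{1\le i<n}Z^i.$$

The stack $D$ is balanced, and $\|D_k\|\le2$.

**Lemma V.3.** *The energy satisfies*

$$\mathcal H_n\le-2\langle D,S\rangle+O\Big(1+\sum_{1\le i<n}\omega_i\beta_i^2\Big).\tag{23}$$

*Proof:* We omit the superscript $i$ where possible. By the definition of $v_b$ and by (21),

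$$\nabla u_b^i=(1-\cos\varphi_b)u_b-\sin\varphi_b\,v_b,\qquad\nabla u_b^{i+1}=-(1-\cos\varphi_b)u_b-\sin\varphi_b\,v_b+O(\eta B^2).$$

Equation (21) also gives $\|\xi_a^{i+1}\|^2-\|\xi_a^i\|^2=-2v_a^T\hat f_a/\sin\varphi_a+O(\eta^2B^4)$. By (14) and (15), $y^Tv_a=O(\eta B^2)$, so the terms $s_ky$ in (20) contribute only $O(\eta^2B^4)$. Therefore

$$\begin{aligned}V_{i+1}-V_i=&-2\eta\sum_{k,a,b}\frac{\psi_a(k)\psi_b(k)}{\sin\varphi_a}\Big[\sin\varphi_b\,v_a^T(M_k-\rho_kI)v_b\\&\qquad+(1-\cos\varphi_b)\,v_a^T(M_k+\rho_kI)u_b\Big]+O(\omega_i\beta_i^2+\eta^2B^4).\end{aligned}\tag{24}$$

We remove the oscillating terms by the classical method of averaging. Call a scalar sequence $h_i$ *negligible* if $\eta\sum_{1\le i<n}h_i=O(1)$.

Let $G^i$ be one of the real symmetric matrices $M_k^i\pm\rho_k^iI$. In the spectral norm, $G^i=O(B)$ and $\nabla G^{i+1}=O(\eta B^2)$. Let $h_i$ be $\xi_a^TG\xi_b$ or $\bar\xi_a^{\,T}G\xi_b$, and let $\varphi$ be $\varphi_a+\varphi_b$ or $\varphi_b-\varphi_a$, respectively. By (21), $h_{i+1}=e^{\mathrm j\varphi}h_i+O(\eta B^4)$. Summing over $i$ and using (13),

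$$(1-e^{\mathrm j\varphi})\,\eta\sum_{1\le i<n}h_i=\eta(h_1-h_n)+O(\eta tB^4)=O(1).$$

The frequencies depend only on the network. Hence $\xi_a^TG\xi_b$ is always negligible, and so is $\bar\xi_a^{\,T}G\xi_b$ when $\varphi_a\ne\varphi_b$. Taking real and imaginary parts gives two facts.

- If $\varphi_a\ne\varphi_b$, then $u_a^TGu_b$, $v_a^TGv_b$ and $v_a^TGu_b$ are negligible.
- If $\varphi_a=\varphi_b$, then $u_a^TGu_b-v_a^TGv_b$ and $v_a^TGu_b+v_b^TGu_a$ are negligible.

In the second case, the coefficients in (24) are symmetric in $a$ and $b$, and $\sin\varphi_b/\sin\varphi_a=1$. Up to a negligible sequence, the triple sum in (24) thus equals

$$\sum_{k,a,b}\psi_a(k)\psi_b(k)\,u_a^T(M_k-\rho_kI)u_b=\sum_kz_k^T(M_k-\rho_kI)z_k.$$

By (18), this is

$$\sum_kz_k^T\big(R_k-(y^TR_ky)I\big)z_k+\sum_kz_k^T(F_k-\alpha_kI)z_k+O(\eta B^4).\tag{25}$$

By (17), the other two terms of $\mathcal H_i$ have the joint increment

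$$2\eta\sum_kz_k^T(F_k-\alpha_kI)z_k+O(\omega_i\beta_i^2+\eta^2B^4).$$

This cancels the contribution of the second sum in (25) to (24). By (15), replacing $y$ by $x^*$ in the first sum changes (24) by $O(\omega_i\beta_i^2+\eta^2B^4)$. After this replacement, the first sum is at least $\langle D,Z^i\rangle$, because $R-\lambda^*I\succeq0$. Summing over $i$ and using $\mathcal H_1=O(1)$ proves (23). ∎

### D. Removing the dimension

A direct Cauchy–Schwarz bound on $\langle D,S\rangle$ involves $\|D_k\|_F$, which can be of order $\sqrt N$. We avoid it by showing that the disagreement stays near a subspace of small dimension.

**Lemma V.4.** *With $\kappa=B_0^{-1/5}$, we have $\langle D,S\rangle=O(\kappa^2B^2)$.*

*Proof:* Summing (17), with $F^1=0$ and $F^n=O(B)$, gives

$$\mathcal LS=O(B).\tag{26}$$

Divide $\{1,\dots,n-1\}$ into consecutive blocks of length $h=\lceil\kappa/(\eta B\sqrt t)\rceil$, where the last block may be shorter. The number of blocks is at most

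$$1+Bt^{3/2}/\kappa=1+\kappa^4B^2\le2\kappa^4B^2.$$

Let $Q$ be the orthogonal projector onto the span of all $u_a^i$ and $v_a^i$ for which $i$ is the first index of a block. Its rank is $O(\kappa^4B^2)$. Iterating (21) within a block shows that, for $1\le i<n$,

$$(I-Q)z_k^i=O\big((h-1)\eta B^2\big)=O(\kappa B/\sqrt t).$$

Write $D_k=D_k'+D_k''$ with $D_k'=(I-Q)D_k(I-Q)$. Since $\eta n\le t$, the last estimate gives $\langle D',S\rangle=O(\kappa^2B^2)$.

The stack $D_k''=QD_k+(I-Q)D_kQ$ is balanced, and $\|D_k''\|_F\le4\sqrt{\operatorname{rank}Q}=O(\kappa^2B)$. By (26),

$$\langle D'',S\rangle=\langle\mathcal L^+D'',\mathcal LS\rangle=O(\kappa^2B^2).\qquad∎$$

### E. Completion of the proof

Combining (22), (23) and Lemma V.4, we obtain a constant $C$ such that

$$\beta_n^2\le C\Big(1+\kappa^2B^2+\sum_{1\le i<n}\omega_i\beta_i^2\Big).$$

The same inequality holds with any smaller index in place of $n$. The discrete Gronwall inequality then yields

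$$\beta_n^2\le Ce^{C/c_0}\big(1+B_0^{-2/5}B^2\big).$$

Since $C$ does not depend on $B_0$ and $B\ge B_0$, we can fix $B_0$ so that the right-hand side is at most $B^2$. This closes the induction.

By (14) and (15), $\mathrm{err}_i=O(e^{-c_0\eta i}+\eta B_0^2t^3)$ for $i\le t\nu$. This is (9), for a large enough $C_0\ge B_0^4$. Moreover, $\|A_k^i\|\le B<\nu/2$ and $\mu d_{\max}=\nu/2$. The loaded matrices therefore stay positive definite, also during the rank-one downdates in [2, Table II].

To obtain (10), take $t=\max\{1,(2/c_0)\log(2C_0/\epsilon)\}$ and $\nu=C_0\max\{t^7,2t^3/\epsilon\}$. Then $\mathrm{err}_i\le\epsilon$ for all $t\nu/2\le i\le t\nu$, and $t\nu=O(\epsilon^{-1}\log^4(1/\epsilon))$. ∎

## VI. Application to Gaussian data

We fix the network and let $N\to\infty$. Each node has $M$ equations, with $N/M\to c\in(0,1)$. The clean regression matrices have independent $\mathcal N(0,1-\ell)$ entries, where $0<\ell<1$. The clean right-hand sides are generated by a regressor $w_0$ whose norm does not depend on $N$. Independent $\mathcal N(0,\ell)$ noise is added to all entries, so that the SNR of the regression matrices is $(1-\ell)/\ell$.

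We normalize $R_k=[U_k\,|\,d_k]^T[U_k\,|\,d_k]/M$. A step size that does not depend on $N$ then corresponds to the scaling $\mu\propto N$ used in [2, Sec. VI].

The covariance matrix of a data row has the eigenvalue $\ell$ in the direction $(w_0^T,-1)^T$, one eigenvalue $1+(1-\ell)\|w_0\|^2$, and all other eigenvalues equal to $1$. For sample covariance matrices of such rows with limiting aspect ratio $c'\in(0,1)$, the following limits hold in probability [11, Eq. (1.1) and Theorem 1.1].

- The eigenvalue distribution converges to the Marchenko–Pastur distribution function $\Phi_{c'}$, which has a positive density between $(1-\sqrt{c'})^2$ and $(1+\sqrt{c'})^2$.
- The eigenvalue $\lambda_2$ tends to $(1-\sqrt{c'})^2$, and $\lambda_N$ has a finite limit.
- If $\ell<1-\sqrt{c'}$, then $\lambda_1$ tends to $\ell-c'\ell/(1-\ell)$, which is less than $(1-\sqrt{c'})^2$.

These facts apply to each $R_k$ with $c'=c$, and to $R/K$ with $c'=c/K$. We assume that $\ell<1-\sqrt{c/K}$, so that $\Gamma$ has a positive limit, and we put

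$$\tau=\ell-\frac{c\,\ell}{K(1-\ell)},\qquad\tau_c=(1-\sqrt c)^2.$$

Thus $\tau$ is the limit of $\lambda^*/K$, and $\tau_c$ is the lower edge of the bulk of each local spectrum. On the assumed range, $\tau$ increases with $\ell$ from $0$ to $(1-\sqrt{c/K})^2$. The equation $\tau=\tau_c$ therefore defines a unique critical SNR.

**Theorem VI.1.** *In this model, the following statements hold for each fixed $\epsilon\in(0,1/2]$, with probability tending to one. The constants do not depend on $N$ or $\epsilon$.*

1. *If $\tau<\tau_c$, then D-TLS with a suitable fixed step size has $i_\epsilon\le C/\epsilon^2$.*
2. *Let $\tau>\tau_c$ and $0<c_1<\Phi_c(\tau)$. There is an $\epsilon_0>0$ such that, if $\epsilon\le\epsilon_0$, D-TLS has $i_\epsilon\ge c_1N$ for all step size rules. A suitable fixed step size gives $i_\epsilon\le CN/\epsilon^2$.*
3. *In both cases, IPI-D-TLS with $x^0=e_N$, and with a loading and a step size that depend on $\epsilon$ but not on $N$, has $i_\epsilon\le C\epsilon^{-1}\log^4(1/\epsilon)$.*

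*Proof:* If $\tau<\tau_c$, take $\delta=K(\tau_c-\tau)/2$. With probability tending to one, $\delta\le\Gamma$ and $\sum_k\lambda_2(R_k)\ge\lambda^*+\delta$. Then $r(\lambda^*+\delta)\le1$, and (4) gives statement 1.

If $\tau>\tau_c$, choose $\tau'<\tau$ with $\Phi_c(\tau')>c_1$. Let $p=\lceil c_1N\rceil$ and $\delta'=K(\tau-\tau')/3$. With probability tending to one, $\lambda_p(R_k)\le\tau'$ for all $k$, and

$$\sum_k\lambda_p(R_k)\le\lambda^*-2\delta'.\tag{27}$$

Since $\|R\|$ has a finite limit, we can choose $\epsilon_0$ so that $\epsilon_0^2\|R\|/(1-\epsilon_0^2)\le\delta'$ with probability tending to one. Then (3) gives $i_\epsilon\ge p$. The upper bound follows from (4), with $r(\cdot)\le N$ and with $\delta$ equal to half the limit of $\Gamma$.

For statement 3, Assumption A holds after division by a constant, and Assumption B is verified in Appendix C. Theorem IV.1 then applies. ∎

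For example, take $K=20$ and $c=1/2$, which are the network size and aspect ratio used in [2]. Statement 2 then covers all SNRs from $-7.2$ dB to $10.1$ dB. In this range, and for a small fixed $\epsilon$, each node in D-TLS performs $\Omega(N)$ EVDs and transmits $\Omega(N^2)$ numbers. Each node in IPI-D-TLS transmits $O(N)$ numbers, and performs $O(N^2)$ operations after its initial matrix inversion.

This does not conflict with the comparison in [2], where D-TLS is faster at $N=10$ against IPI-D-TLS without loading. The simulations there also use unequal SNRs and a regressor whose norm grows with $N$, which Theorem VI.1 does not cover.

**Remark II:** Square-summable step sizes, as required by the convergence theory in [1], [2], make D-TLS slower still. In case 2, inequalities (6), (7) and (27) show that an error $\mathrm{err}_i\le\epsilon_0$ requires $\sum_{j<i}\mu_j\ge\delta'c_1N/(2E)$. For a square-summable sequence that does not depend on $N$, the left-hand side is $o(\sqrt i)$. Hence $i_{\epsilon_0}/N^2\to\infty$ in probability. For step sizes that decay as $i^{-0.7}$, D-TLS needs $\Omega(N^{10/3})$ iterations.

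## VII. Conclusions

We have studied how the number of iterations of distributed TLS estimation depends on the dimension. D-TLS has to lift the small eigenvalues of the local matrices, and it can lift at most one per node in each iteration. In the Gaussian model of Section VI, this gives a sharp transition from a bounded to a linear number of iterations. IPI-D-TLS can become accurate without lifting these eigenvalues. Under Assumptions A to C, and with a loading tuned to the target accuracy, its number of iterations does not depend on the dimension.

The constants in Theorem IV.1 are not optimized, so our results do not locate the dimension at which IPI-D-TLS overtakes D-TLS in practice. It also remains open whether the factor $\epsilon^{-1}$ in (10) is necessary, and whether a common random initial vector costs only a power of $\log N$.

## Appendix

### A. Proof of Lemma III.3

Let $r=r(\lambda^*+\delta)$, and put $\lambda_{N+1}(R_k)=\infty$. By the definition of $r$, there are numbers $0\le\tau_k\le\lambda_{r+1}(R_k)$ with $\sum_k\tau_k=\lambda^*+\delta\le\|R\|$. Define

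$$B_k=R_k+\frac\delta Kx^*x^{*T}-\tau_kI,\qquad B=\sum_kB_k.$$

Since $\delta\le\Gamma$, we have $B\succeq0$, $Bx^*=0$ and $\|B\|=\|R\|-\lambda^*-\delta$.

Write $B_k=P_k-J_k$, where $P_k,J_k\succeq0$ are its positive and negative parts. Then $\operatorname{rank}J_k\le r$ and $\|J_k\|\le\tau_k$. For $P=\sum_kP_k=B+\sum_kJ_k$, it follows that

$$P\succeq B,\qquad\|P\|\le\|R\|,\qquad\operatorname{tr}(P-B)\le r\|R\|,\qquad\sum_k\|J_k\|_F^2\le r\|R\|^2.$$

We divide $B$ among the nodes in the same proportions as $P$, using the square-root measurement of quantum information theory. With inverses taken on the range of $P$, let

$$E_k=P^{-1/2}P_kP^{-1/2},\qquad H_k=B^{1/2}E_kB^{1/2},\qquad\Theta_k^*=H_k-B_k.$$

The matrices $E_k\succeq0$ sum to the projector onto the range of $P$, which contains the range of $B$. Hence $\sum_kH_k=B$, and $\Theta^*$ is balanced. Furthermore,

$$R_k+\Theta_k^*=H_k+\tau_kI-\frac\delta Kx^*x^{*T}.$$

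Since $H_k\succeq0$ and $H_kx^*=0$, this proves (8).

Let $Y=P^{1/2}-B^{1/2}$. The square root is operator monotone, so $Y\succeq0$ and $\operatorname{tr}(P^{1/2}B^{1/2})\ge\operatorname{tr}B$. This gives $\|Y\|_F^2\le\operatorname{tr}(P-B)$, a special case of the Powers–Størmer inequality [12].

We have $P_k-H_k=YE_kP^{1/2}+B^{1/2}E_kY$ and $\sum_kE_k^2\preceq I$. Therefore

$$\sum_k\|P_k-H_k\|_F^2\le4\|R\|\sum_k\|E_kY\|_F^2\le4\|R\|\,\|Y\|_F^2\le4r\|R\|^2.$$

Since $\Theta_k^*=(H_k-P_k)+J_k$, the triangle inequality gives $\sum_k\|\Theta_k^*\|_F^2\le9r\|R\|^2$. ∎

### B. Proof of (19) and (20)

By (11), $(I+\eta A_k^{i+1})x_k^i=(1+\eta\rho_k^i)x_k^{i-1}+(\mathcal LX^i)_kx_k^i$. Subtracting this from the second equation of (11) at index $i+1$ gives

$$(I+\eta A_k^{i+1})\nabla x_k^{i+1}=(1+\eta\rho_k^i)\nabla x_k^i+\eta(\nabla\rho_k^{i+1})x_k^i-(\mathcal LX^i)_kx_k^i.\tag{28}$$

Below, $O(\cdot)\,y^i$ denotes a scalar multiple of $y^i$. Since $x_q^{iT}x_k^i=1-\eta^2\|z_q^i-z_k^i\|^2/2$, (14) gives

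$$(\mathcal LX^i)_kx_k^i=\sum_q\mathcal L_{kq}(x_q^{iT}x_k^i)x_q^i=\eta(\mathcal Lz^i)_k+O(\eta^2B^2)\,y^i+O(\eta^3B^3).$$

By Lemma V.2, $\eta(\nabla\rho_k^{i+1})x_k^i=O(\eta^2B^2)\,y^i+O(\eta^3B^3)$ as well.

Insert these expressions in (28), substitute $\nabla x_k=\nabla m+\eta\nabla z_k$, and divide by $\eta$. This yields (19) with

$$\begin{aligned}f_k^i=&-\eta\big(A_k^{i+1}\nabla z_k^{i+1}-\rho_k^i\nabla z_k^i\big)+\frac{\nabla m^i-\nabla m^{i+1}}\eta\\&-\big(A_k^{i+1}\nabla m^{i+1}-\rho_k^i\nabla m^i\big)+O(\eta B^2)\,y^i+O(\eta^2B^3).\end{aligned}$$

The second term is $g^i$. By (15), the third term is $O(\omega_i\beta_i+\eta^2B^3)$.

For the first term, (14) and (15) give $y^{iT}\nabla z_k^{i+1}=O(\eta B^2)$. The proof of Lemma V.2 gives $\Pi^i\Theta_k^{i+1}\Pi^i=F_k^i+O(\eta B^2)$. Hence

$$A_k^{i+1}\nabla z_k^{i+1}=M_k^i\nabla z_k^{i+1}+O(B^2)\,y^i+O(\eta B^3),$$

and (20) follows. ∎

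### C. Assumption B for Gaussian data

Let $u=(w_0^T,-1)^T/\sqrt{1+\|w_0\|^2}$, and let the columns of $W$ be an orthonormal basis of $u^\perp$. Put $R_\perp=W^TRW/K$ and $h=W^TRu/K$. Since $u$ is an eigenvector of the row covariance, the components of the data along $u$ and along $W$ are independent. Given the latter, $h$ is Gaussian with mean zero and covariance $\ell R_\perp/(KM)$.

The row covariance on $u^\perp$ is at least the identity. Hence $\lambda_1(R_\perp)$ is at least the smallest eigenvalue of a white sample covariance matrix, which tends to $(1-\sqrt{c/K})^2>\tau$ [11, Eq. (1.4)]. With probability tending to one, $x^*$ is therefore proportional to

$$u-W\big(R_\perp-(\lambda^*/K)I\big)^{-1}h,$$

and the norm of this vector is bounded by a constant.

Replacing $\lambda^*/K$ by its limit $\tau$ changes the second term by a vector whose norm tends to zero in probability. After this replacement, the inner product of the second term with $e_N$ is conditionally Gaussian, with mean zero and variance $O(1/N)$. Since $|e_N^Tu|=(1+\|w_0\|^2)^{-1/2}$, there is a constant $\zeta>0$ such that $|e_N^Tx^*|\ge\zeta$ with probability tending to one. ∎
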